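\documentclass[10pt]{article}
\usepackage[inner=2cm,outer=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\me}{\mathrm{e}}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\allowdisplaybreaks

\begin{document}
\title{On Lloyd's Method with Infinitely Many Bins in Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lloyd's method, that is, alternating best responses, for quadratic cheap talk with bias $b$ when the initial quantizer has infinitely many bins. For $b>0$ and a log-concave source that is unbounded above, the method converges to an equilibrium if and only if the initial quantizer has a leftmost bin. When the support is the real line and the initial quantizer is uniform, the bins drift forever at a rate that we determine. If, in addition, the left tail is lighter than every exponential, the long-run mean-square error is at most $36b^2$, whatever the variance and the initial step. For a fixed source and step it is $(\frac13+o(1))b^2$ as $b\downarrow0$, whereas equilibrium errors are at least of order $b$. For exponential sources with $b<0$, every uniform start eventually outperforms every equilibrium. For Gaussian sources, the iterates from a uniform start approach a travelling wave with a logarithmic delay. We also find all quantizers of a Gaussian source whose bins are reproduced by a round of the method; uncountably many of them are not equilibria.
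\end{abstract}

\section{Introduction}

In the cheap talk problem of Crawford and Sobel \cite{CS}, an encoder describes a source to a decoder whose preferred action differs from its own, and this disagreement forces every equilibrium to be a quantizer. Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel \cite{SFGLY} found that exponential and Gaussian sources can have equilibria with infinitely many bins. They named Lloyd's Method~I as a way of reaching an equilibrium with finitely or infinitely many bins. Its convergence was later proved for finitely many bins and strictly log-concave sources on the real line \cite{KSGLY}. In this paper we start the method from an infinite quantizer, such as the uniform one. It may then stay out of equilibrium forever, and both players may gain from this.

\subsection{Problem Definition}

\subsubsection{Convergence}
The infinite equilibria in \cite{SFGLY} have infinitely many bins in one direction only. A uniform quantizer for a Gaussian source has infinitely many in both directions. For an exponential source with negative bias, a uniform quantizer has more bins than any equilibrium.
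\begin{itemize}
\item From which infinite quantizers do best responses lead to an equilibrium?
\item In the other cases, what becomes of the surplus bins?
\end{itemize}

\subsubsection{Long-Run Cost}
Among the equilibria of a log-concave source, more bins give a lower cost \cite{KSGLY}.
\begin{itemize}
\item Can players who keep best responding do better, indefinitely, than in the best equilibrium?
\item Can they do so even if the initial quantizer is very coarse?
\end{itemize}

\subsection{Preliminaries}

The source $M$ has a log-concave density $f$, positive on $(m_L,m_U)$ and zero elsewhere. The right derivative $\rho$ of $\log f$ is nonincreasing. When the decoder takes the action $u$, the encoder pays $(m-u-b)^2$ and the decoder pays $(m-u)^2$, where $b\ne0$. Replacing $M$ by $-M$ reverses the sign of $b$. Write
\[
c(x,y)=\E[M\mid x<M<y],\qquad c(x,x)=x .
\]

A \emph{quantizer} is a nondecreasing sequence $(m_k)_{k\in\Z}$ in $[m_L,m_U]$ that tends to $m_L$ and $m_U$ at its two ends. Its terms in $(m_L,m_U)$, the \emph{edges}, are distinct, and each bounded set contains finitely many of them. The bin with label $k$ is $[m_{k-1},m_k)$, and its length is $l_k$.

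In one round of Lloyd's method the decoder adopts the centroids $u_k=c(m_{k-1},m_k)$ of the nonempty bins, and the encoder best responds to these actions. Each edge $m_k$ moves to
\begin{equation}\label{eq:T}
(Tm)_k=\frac{c(m_{k-1},m_k)+c(m_k,m_{k+1})}{2}+b,
\end{equation}
clipped to $[m_L,m_U]$. Terms equal to $m_L$ or $m_U$ do not move, so an empty bin stays empty. The Nash equilibria correspond to the quantizers with $Tm=m$ \cite{CS}, \cite[Theorem~3.2]{SYG}.

We also apply $T$ to nondecreasing sequences with ties, and to nondecreasing functions $\Phi$ of a real label $s$, using $\Phi(s-1),\Phi(s),\Phi(s+1)$ in \eqref{eq:T}. Since $c$ is increasing in both arguments, $T$ preserves the pointwise order. It also commutes with shifts of the label.

Let $m^n=T^nm^0$, and let $J_n$ be the decoder's expected cost when $m^n$ is used with its centroids. The encoder's cost is then $J_n+b^2$. Immediately after the encoder's next move, the encoder's cost is at most $J_n+b^2$, so the decoder's cost is at most $(\sqrt{J_n+b^2}+|b|)^2$. A bound on $J_n$ therefore controls both costs at every stage.

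\subsection{Related Literature}

Without bias, Lloyd's method \cite{Lloyd} with finitely many bins converges for log-concave sources \cite{Kieffer}. The closest work with a bias is that of Kaz{\i}kl{\i} et al.\ \cite{KSGLY}. They prove the finite convergence theorem mentioned above (their Theorem~8), the existence of infinite equilibria for log-concave sources whose support permits them, and the uniqueness of the infinite equilibrium for exponential sources. Gordon et al.\ \cite{GKLOS} use monotone best-response sequences to select an equilibrium when the state is bounded and there are finitely many messages. The enclosing sequences in our Theorem~\ref{thm:dich} follow that idea. Convergent dynamics for finitely many types are given in \cite{SF}.

Inflated but informative messages on an unbounded state space occur in the equilibria of \cite{KOS}, where lying is costly or some receivers are credulous. The idea that adaptive play can sustain rich communication appears in \cite{CPT} for a $Q$-learning sender. Here messages are free and both players use exact myopic best responses. That equilibrium losses are linear in a small bias is known from \cite{CS,Dilme}. Our version, Proposition~\ref{prop:eq}, uses the envelope formula as in \cite{GHPS}.

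Several tools come from the study of fronts. Comparison with moving barriers is standard for monotone recursions \cite{Weinberger}. The estimate \eqref{eq:HJ} is of the kind known for monotone approximations of Hamilton--Jacobi equations \cite{CL}. Logarithmic delays are familiar from \cite{Bramson}, although ours is caused by the Gaussian tail.

\subsection{Contributions}
\begin{enumerate}
\item[(i)] For $b>0$ and log-concave sources unbounded above, we determine exactly which infinite quantizers lead to an equilibrium (Theorem~\ref{thm:dich}).
\item[(ii)] For $b>0$, log-concave sources unbounded below, and initial edges with an average spacing in the left tail, we find the number of bins that pass a given point per round (Theorem~\ref{thm:rate}).
\item[(iii)] For $b>0$ and log-concave sources on $\R$ with a left tail lighter than every exponential, any uniform start gives a long-run cost of at most $36b^2$. This cost is asymptotic to $b^2/3$ as $b\downarrow0$ (Theorem~\ref{thm:cost}).
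\item[(iv)] For exponential sources with any $b<0$ and any uniform start, we find the limiting profile of bin lengths and show that the long-run cost is below that of every equilibrium (Theorem~\ref{thm:exp}).
\item[(v)] For Gaussian sources, we describe the iterates from a uniform start up to an error that vanishes on bounded sets, and we classify the quantizers whose bins are reproduced by one round (Theorems~\ref{thm:gauss} and~\ref{thm:fixed}).
\end{enumerate}

\section{Log-Concave Distributions}

For $0<\lambda<\infty$ and $l\ge0$ define
\[
\kappa_\lambda(l)=\frac l2\coth\frac{\lambda l}{2}-\frac1\lambda ,\qquad \kappa_0(l)=0,\qquad\kappa_\infty(l)=\frac l2 ,
\]
with $\kappa_\lambda(0)=0$. For the density proportional to $\me^{\lambda m}$ on an interval of length $l$, the centroid exceeds the midpoint by $\kappa_\lambda(l)$. This function of $l$ is nondecreasing and $\frac12$-Lipschitz, and $l/2-1/\lambda\le\kappa_\lambda(l)\le\lambda l^2/12$. We use the following standard properties and their mirror images.

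\begin{fact}\label{fact:c}
\begin{enumerate}
\item[(i)] For $m_L<x<y<m_U$ and $p=\int_x^yf$, we have $\partial_xc=f(x)(c-x)/p>0$ and $\partial_yc=f(y)(y-c)/p>0$.
\item[(ii)] If $t>0$, $m_L\le x\le y$ and $y+t\le m_U$, then $c(x+t,y+t)\le c(x,y)+t$. For $x<y$, equality requires $f(\cdot+t)/f$ to be constant on $(x,y)$. In particular, $\partial_xc+\partial_yc\le1$.
\item[(iii)] Let $\lambda\ge0$. If $\rho\le\lambda$ on a bounded interval $(x,y)$, then $c(x,y)\le\frac{x+y}2+\kappa_\lambda(y-x)$. If $\rho\ge\lambda$ there, the inequality is reversed.
\item[(iv)] For $x_0\in(m_L,m_U)$ there is a constant $C_0$ such that $c(x,y)\le x+C_0$ when $x\ge x_0$, and $c(x,y)\ge y-C_0$ when $y\le x_0$.
\end{enumerate}
\end{fact}
\begin{proof}
Differentiation gives (i). Multiplying a density by a nonincreasing function and normalizing lowers its mean, strictly unless the function is constant. Applying this to $f(\cdot+t)/f$, and to $f(m)\me^{-\lambda m}$ or its reciprocal, gives (ii) and (iii). Part (iv) is trivial at a finite end of the support and follows from (ii) at an infinite end.
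\end{proof}

We fix such an $x_0$, and take it to be a mode when the support is $\R$. The first theorem shows that one side of the initial quantizer decides convergence.

\begin{thm}\label{thm:dich}
Let $f$ be log-concave with $m_U=\infty$, let $b>0$, and let $m^0$ have infinitely many bins. There is exactly one equilibrium $m^*$ with infinitely many bins, up to labeling.
\begin{enumerate}
\item[(i)] If $m^0$ has a leftmost bin, then $m^n$ converges to $m^*$ edge by edge.
\item[(ii)] Otherwise every edge tends to $+\infty$, and the sets of edges do not converge to the edge set of any equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
In Parts I and II, labels are chosen so that $m_0=m_L<m_1$.

\underline{Part-I: Enclosing Sequences}:
We first find $\underline m\le m^0$ with $T\underline m\ge\underline m$. If $m_L$ is finite, take $\underline m_k=\min\{m_1^0,m_L+2b\}$ for all $k\ge1$. If $m_L=-\infty$, take the lengths $l_k=(2C_0-4b(k-2))_+$ for $k\ge2$, and place the resulting bounded sequence below $\min\{m_1^0,x_0\}$. The centroids of its bounded bins are at least their midpoints. So the first edge moves by at least $(l_2/2-C_0)/2+b>0$, and the $k$-th by at least $(l_{k+1}-l_k)/4+b\ge0$.

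Next let $K=2C_0+2b$. Choose $\overline m\ge m^0$ with consecutive edges at least $K$ apart and $\overline m_1\ge\max\{x_0,\E M\}+K$. Fact~\ref{fact:c}(iv) gives $T\overline m\le\overline m$.

Thus $T^n\underline m\le m^n\le T^n\overline m$, and the outer sequences converge monotonically to fixed points $m^-\le m^+$. At a fixed point, $m_k-u_k=u_{k+1}-m_k+2b$. Hence $l_k\ge2b$ for all $k$, and $l_k\le2C_0+2b$ for large $k$. In particular, $m^-$ and $m^+$ are equilibria with infinitely many bins.

\underline{Part-II: Equality of the Limits}:
Let $d=m^+-m^-\ge0$. If $d_2<d_1$, Fact~\ref{fact:c} gives $u_1^+-u_1^-\le d_1$ and $u_2^+-u_2^-<d_1$, contradicting \eqref{eq:T}. So $d_2\ge d_1$.

For $k\ge2$, integrating the derivative of \eqref{eq:T} along the segment from $m^-$ to $m^+$ gives $d_k=\alpha_kd_{k-1}+\alpha_k'd_k+\alpha_k''d_{k+1}$. The coefficients are positive and their sum is at most one. Here $2\alpha_k$ is an average of $\partial_xc$ for bin $k$, and $2\alpha_k''$ is an average of $\partial_yc$ for bin $k+1$. Therefore
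\begin{equation}\label{eq:incr}
\alpha_k''(d_{k+1}-d_k)\ge\alpha_k(d_k-d_{k-1}).
\end{equation}

For large $k$, the bins $(x,y)$ on this segment have $y-x\ge2b$ and lie where $\rho\le-\eta$, for a fixed $\eta>0$. Since $f\le f(x)$ on such a bin, $c-x\ge p/(2f(x))$, and so $\partial_xc\ge\frac12$. To bound $\partial_yc$, put $W(s)=f(y)^{-1}\int_{y-s}^yf$ and $w=W(y-x)$. Then $W(s)\ge(\me^{\eta s}-1)/\eta$ and $w\ge2b$, so
\[
\partial_yc=\frac1{w^2}\int_0^{y-x}s\,dW(s)
\le\int_0^1\frac{\log(1+\eta wt)}{\eta w}\,dt
\le\int_0^1\frac{\log(1+2\eta bt)}{2\eta b}\,dt<\frac12 .
\]
By \eqref{eq:incr}, the increments of $d$ are nonnegative, and if one is positive they eventually grow geometrically. But they are bounded, because the bin lengths are. Hence $d_k$ equals a constant $t$ for $k\ge1$.

Suppose $t>0$. Each $u_k^+-u_k^-$ is at most $t$, so by \eqref{eq:T} each equals $t$. For $k=1$, strict monotonicity of $c$ then forces $m_L=-\infty$. By Fact~\ref{fact:c}(ii) and continuity, $f(\cdot+t)/f$ is constant on $\R$, which is impossible for a density. So $m^-=m^+=:m^*$, which proves (i). The sequences in Part~I can be chosen to enclose two given quantizers, so $m^*$ is the only infinite equilibrium with a leftmost bin.

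\underline{Part-III: No Leftmost Bin}:
Now $m_L=-\infty$. Fix an edge $m_k^0$ and $N\ge1$. Place the sequence $\underline m$ of Part~I below $m^0_{k-N+1}$, and give its first edge the label $k-N+1$. Comparison yields $\liminf_nm_k^n\ge m_N^*$. As $N$ is arbitrary, $m_k^n\to\infty$. In particular, every equilibrium has a leftmost bin, which completes the proof of uniqueness.

Let $x<x_0$ lie in the leftmost bin of some equilibrium. An edge $m_k\le x_0$ moves to at most $m_k/2+C$, where $C=c(x_0,\infty)/2+b$. Choose $x'<x$ with $x'/2+C\le x$. Infinitely many edges start below $x'$, and each lands in $[x',x]$ when it first exceeds $x'$. Thus $[x',x]$ contains an edge in infinitely many rounds, while it contains no edge of the equilibrium.
\end{proof}

In case (ii), the message used for a fixed source value $x$ keeps changing. Let $k_n(x)$ be the label of the bin of $m^n$ that contains $x$. The next theorem gives its rate of change.

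\begin{thm}\label{thm:rate}
Let $f$ be log-concave with $m_L=-\infty$, let $\lambda=\lim_{x\to-\infty}\rho(x)\in(0,\infty]$, and let $b>0$. Suppose $m_k^0/k\to\Delta\in(0,\infty)$ as $k\to-\infty$. Then $k_n(x)/n\to-\omega$ for every $x<m_U$, where
\[
\omega=\min_{0<l\le\Delta}\frac{b+\kappa_\lambda(l)}{l}.
\]
In particular, $\omega=\frac12+\frac b\Delta$ when $\lambda=\infty$.
\end{thm}
\begin{proof}
\underline{Part-I: Upper Barrier}:
Fix $0<l<\Delta$, and write $\kappa=\kappa_\lambda(l)>0$ and $w=(b+\kappa)/l$. We construct $\Phi$ with $T\Phi(s)\le\Phi(s+w)$ for all $s$. If $m_U<\infty$, the function $\Phi(s)=\min\{m_U,ls\}$ works by Fact~\ref{fact:c}(iii). If $m_U=\infty$, take
\[
\Phi(s)=x_0+ls+2\kappa(s-2)_+^2\quad(s\le s_1),\qquad\Phi(s)=\infty\quad(s>s_1).
\]
For $s\le s_1-1$ we have $T\Phi(s)\le\Phi(s)+\kappa+b\le\Phi(s+w)$. When $s\le1$, this is Fact~\ref{fact:c}(iii). When $s\ge1$, it holds because both centroids are at most the midpoints and the second difference of $\Phi$ is at most $4\kappa$. For $s_1-1<s\le s_1$ we have $T\Phi(s)\le\Phi(s)+C_0/2+b$, which is at most $\Phi(s+w)$ if $s_1$ is large.

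Since $l<\Delta$ and $\Phi$ is eventually $m_U$, there is a $K$ with $m_k^0\le\Phi(k+K)$ for all $k$. Then $m_k^n\le\Phi(k+K+wn)$, so $k_n(x)\ge-wn-O(1)$. The infimum of $w$ over $l<\Delta$ is $\omega$.

\underline{Part-II: Lower Barrier}:
Fix $0<w<\omega$. By continuity, there are $\Delta'>\Delta$, $0<\lambda'<\lambda$ and $\varepsilon>0$ such that $b+\kappa_{\lambda'}(l)\ge wl+\varepsilon$ on $[0,\Delta']$. Choose $X<m_U$ with $\rho\ge\lambda'$ on $(-\infty,X]$. Let $\Phi=X$ on $[0,\infty)$, and let $\Phi'(s)=\min\{\varepsilon|s|,\Delta'\}$ for $s\le0$. This function is concave and has an $\varepsilon$-Lipschitz derivative. With $l=\Phi'(s)$, Fact~\ref{fact:c}(iii) shows that the value \eqref{eq:T} is at least
\[
\Phi(s)-\frac\varepsilon4+\kappa_{\lambda'}(l)-\frac\varepsilon2+b\ge\Phi(s)+wl\ge\Phi(s+w).
\]
Thus $T\Phi(s)\ge\Phi(s+w)$. Since $\Delta'>\Delta$, there is a $K$ with $m_k^0\ge\Phi(k-K)$ for all $k$. Hence $m_k^n\ge X$ for $k\ge K-wn$.

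Finally, $(Tm)_k\ge\min\{m_U,m_{k-1}+b\}$. If $X+jb>x$, it follows that $m_k^{n+j}>x$ for $k\ge K-wn+j$. So $k_n(x)\le-wn+O(1)$.
\end{proof}

When $\lambda=\infty$, more than one bin passes every two rounds on average, however small the bias. Where the density is nearly flat, an edge moves by only about $b$ per round. The bins there must therefore become short. Two lemmas are needed to turn this into a bound on the cost.

Suppose the support is $\R$. For $\omega>\frac12$ put
\[
\gamma=\omega-\tfrac12,\qquad T_\omega\Phi(s)=T\Phi(s-\omega),\qquad Ae(s)=\frac{e(s-\omega)+e(s-\omega+1)}2 .
\]
A \emph{wave} of speed $\omega$ is a nondecreasing Lipschitz function $\Psi$ with $T_\omega\Psi=\Psi$. For $b>0$ a wave maps $\R$ onto $\R$, since $\Psi(s+\omega+1)\ge\Psi(s)+b$.

\begin{prop}\label{prop:dom}
Let $f$ be log-concave with support $\R$, and let $\Phi$, $\Psi$ and $e\ge0$ be nondecreasing real functions.
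\begin{enumerate}
\item[(i)] If $\Phi\le\Psi+e$, then $T_\omega\Phi\le T_\omega\Psi+Ae$. In particular, $T_\omega$ does not increase Lipschitz constants.
\item[(ii)] Suppose $e(-\infty)=0$. If $e$ grows at most linearly, then $A^ne\to0$ pointwise, so $e\le Ae$ implies $e=0$. If $e$ is bounded, then $A^ne(\gamma n/2)\to0$.
\item[(iii)] If $\Phi$ and $\Psi$ are fixed by $T_\omega$, grow at most linearly, and satisfy $\Phi-\Psi\to0$ at $-\infty$, then $\Phi=\Psi$.
\end{enumerate}
\end{prop}
\begin{proof}
By Fact~\ref{fact:c}(ii),
\[
c(\Phi(s-1),\Phi(s))\le c\big(\Psi(s-1)+e(s),\Psi(s)+e(s)\big)\le c(\Psi(s-1),\Psi(s))+e(s).
\]
This gives the first claim of (i). For the second, compare a function with its translate, using a constant $e$. Next, $A^ne(s)=\E\,e(s+B_n-\omega n)$, where $B_n$ is binomial with parameters $n$ and $\frac12$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
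A^ne(s)\le e(s-\gamma n/2)+\me^{-\gamma^2n/2}\,e(s+n).
\end{equation}
This proves the first claim of (ii), and the law of large numbers proves the second. For (iii), apply (i) and (ii) to $e(s)=\sup_{t\le s}|\Phi(t)-\Psi(t)|$.
\end{proof}

\begin{fact}\label{fact:rigid}
Let $\xi$ take the values $-1,0,1$ with probabilities $(\frac14,\frac12,\frac14)$, $(\frac12,\frac12,0)$ or $(0,\frac12,\frac12)$. Let $\Phi_i$ be nondecreasing functions, let $\ell_i(s)=\Phi_i(s)-\Phi_i(s-1)$, and let $\omega_i\to\omega>0$. Suppose that for a constant $C$, uniformly on each bounded set as $i\to\infty$,
\[
\ell_i(s)\le C+o(1),\qquad\Phi_i(s+\omega_i)=\E\,\Phi_i(s+\xi)+1+o(1).
\]
Then $(\omega-\E\xi)\,\ell_i(0)\to1$.
\end{fact}
\begin{proof}
Let $S_N$ be a sum of $N$ independent copies of $\xi$. For fixed $N$, differencing and iterating the hypothesis gives $\ell_i(s)=\E\,\ell_i(s-N\omega_i+S_N)+o(1)$. Since $S_N$ is a shifted binomial variable, the total variation distance between $S_N$ and $S_N+1$ tends to zero with $N$. Hence $\ell_i(s+1)-\ell_i(s)\to0$ locally uniformly. The hypothesis now gives
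\[
\ell_i(s+\omega_i)=\ell_i(s)+o(1),\qquad\Phi_i(s+\omega_i)-\Phi_i(s)=1+\ell_i(s)\E\xi+o(1).
\]
Thus $\Phi_i(N\omega_i)-\Phi_i(0)=N(1+\ell_i(0)\E\xi)+o(1)$. By monotonicity, the same difference is within $C+o(1)$ of $N\omega_i\ell_i(0)$. Divide by $N$, let $i\to\infty$, and then let $N\to\infty$.
\end{proof}

The following is the main result on costs. It covers every uniform initial quantizer.

\begin{thm}\label{thm:cost}
Let $f$ be log-concave with support $\R$ and $\rho(x)\to\infty$ as $x\to-\infty$, and let $b>0$. Suppose the bin lengths of $m^0$ are bounded and tend to $\Delta>0$ as $k\to-\infty$. Then
\[
\limsup_{n\to\infty}J_n\le36\,b^2 .
\]
With $f$ and $m^0$ fixed, both $\liminf_nJ_n$ and $\limsup_nJ_n$ equal $(\frac13+o(1))b^2$ as $b\downarrow0$.
\end{thm}
\begin{proof}
Let $\omega=\frac12+b/\Delta$.

\underline{Part-I: Limit Points Are Waves}:
Let $L$ be the piecewise linear function with $L(k)=m_k^0$, and let $\Lambda$ be its Lipschitz constant. The functions $\Phi_n=T_\omega^nL$ are $\Lambda$-Lipschitz, and $m_k^n=\Phi_n(k+\omega n)$.

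By Fact~\ref{fact:c}(iii), $0\le y-c(x,y)\le1/\rho(y)$ when $\rho(y)>0$. So, as $s\to-\infty$,
\[
TL(s)=L(s)+\Delta/2+b+o(1)=L(s+\omega)+o(1).
\]
Thus $|T_\omega L-L|\le e$ for a bounded nondecreasing $e$ with $e(-\infty)=0$. By Proposition~\ref{prop:dom}, $\Phi_{n+1}-\Phi_n\to0$ uniformly on $s\le\gamma n/2$.

Put $s_n=k_n(0)+\omega n$. Then $|\Phi_n(s_n)|\le\Lambda$, and $s_n=o(n)$ by Theorem~\ref{thm:rate}. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\Phi_n(s_n+\cdot)$ converges locally uniformly, and the limit $\Psi$ is a wave. By bounded convergence, $J_n$ tends along it to the cost of the partition with edges $\Psi(k)$. It remains to estimate this cost for an arbitrary wave of speed $\omega$.

\underline{Part-II: Waves Have Short Bins}:
Choose $y_b$ so that $\rho\ge3/(4b)$ to its left and $\rho\le3/(4b)$ to its right. We claim that
\begin{equation}\label{eq:short}
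\Psi(s_0)\ge y_b\quad\Longrightarrow\quad\Psi(s_0+1)\le\Psi(s_0)+10b .
\end{equation}
Let $K=2b/\omega$ and $\Phi(s)=\Psi(s_0)+K(s-s_0+\omega+1)_+$. Since $K\le4b$, we have $\kappa_{3/(4b)}(K)\le K^2/(16b)\le b$. For $s\ge s_0$, the function $\Phi$ is linear on $[s-\omega-1,\infty)$, so
\[
T_\omega\Phi(s)\le\Phi(s)-\omega K+2b=\Phi(s).
\]
Put $e(s)=\sup_{t\le s}(\Psi(t)-\Phi(t))_+$, which vanishes for $s\le s_0$. For $s\ge s_0$, we have $\Psi-\Phi\le T_\omega\Psi-T_\omega\Phi\le Ae$. Since $Ae$ is nonnegative and nondecreasing, $e\le Ae$, and so $e=0$. Hence $\Psi(s_0+1)-\Psi(s_0)\le(\omega+2)K\le10b$, which proves \eqref{eq:short}.

A bin $(x,y)$ with $x\ge y_b$ therefore has conditional variance at most $25b^2$. If $x<y_b$, put $z=\min\{y,y_b\}$. Continuity of $\Psi$ and \eqref{eq:short} give $y\le z+10b$, so $(M-z-4b)^2\le36b^2$ on $(z,y)$. Conditionally on $M\in(x,z)$, the variable $z-M$ is stochastically smaller than an exponential variable with mean $4b/3$. The conditional mean of $(M-z-4b)^2$ there is at most $(16+\frac{32}3+\frac{32}9)b^2<36b^2$. So every bin has variance at most $36b^2$.

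\underline{Part-III: Small Bias}:
Let $b_i\downarrow0$, so that $\omega_i\to\frac12$ and $y_{b_i}\to-\infty$. Let $\Psi_i$ be any corresponding waves. Fix $x$, and let $k_i$ be the label of the bin containing $x$. By \eqref{eq:short}, $\Psi_i(k_i+s)=x+O(b_i)$ for bounded $s$. Since $\rho$ is bounded near $x$, the centroids of the intervals involved are within $O(b_i^2)$ of their midpoints.

Fact~\ref{fact:rigid} thus applies to $\Psi_i(k_i+\cdot)/b_i$, with $C=10$ and probabilities $(\frac14,\frac12,\frac14)$. The bin containing $x$ has length $(2+o(1))b_i$, and hence variance $(\frac13+o(1))b_i^2$. The bound in Part~II allows us to integrate over $x$ by dominated convergence.
\end{proof}

Equilibrium costs have a larger order of magnitude.

\begin{prop}\label{prop:eq}
For each log-concave $f$ there is a $C_f>0$ such that, for every $b\neq0$, the decoder's cost $J^d$ in any equilibrium satisfies $J^d\ge C_f|b|-b^2$. For the exponential source with parameter $\lambda$ and $b<0$, one has $J^d\ge2|b|/\lambda-b^2$.
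\end{prop}
\begin{proof}
Let $U$ be the decoder's action and let $V(m)=\min_k(m-u_k-b)^2$. Then $V$ is locally Lipschitz, $V'(M)=2(M-U-b)$ almost surely, and $\E V(M)=J^d+b^2$. Fix a smooth, nonzero, $1$-Lipschitz function $\varphi\ge0$ with compact support in $(m_L,m_U)$. The centroid condition gives
\[
\E[\varphi(M)V'(M)]=2\E[(\varphi(M)-\varphi(U))(M-U)]-2b\,\E\varphi(M).
\]
The left side equals $-\int V(\varphi f)'$, and $|(\varphi f)'|\le Cf$ for some $C$. Hence $2|b|\,\E\varphi(M)\le(C+2)(J^d+b^2)$. For the exponential source, integration by parts gives $\E V(M)=V(0)+\E V'(M)/\lambda\ge-2b/\lambda$.
\end{proof}

\begin{rem}
The edge $m_k^n$ depends only on $m^0_{k-n},\dots,m^0_{k+n}$. Suppose that only $N$ central edges of a uniform quantizer on $\R$ are kept. By Theorem~\ref{thm:rate}, the bins meeting a given compact set agree exactly with those of the infinite iteration for a number of rounds proportional to $N$. A large finite codebook therefore shows the behavior above as a long transient.
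\end{rem}

\section{Exponential Distribution}

Let $f(m)=\lambda\me^{-\lambda m}$ for $m>0$. For $b>0$, Theorem~\ref{thm:dich} shows that every infinite quantizer converges to the equilibrium with equal bin lengths found in \cite[Theorem~3]{SFGLY}. For $b<0$, every equilibrium has finitely many bins, and for $b\le-1/(2\lambda)$ it has only one \cite[Proposition~1 and Theorem~1]{SFGLY}. We now treat $b<0$.

A bin of length $l$ has its centroid $\kappa_\lambda(l)$ below its midpoint. Its conditional variance is \cite[Fact~1]{SFGLY}
\[
D(l)=\frac1{\lambda^2}-\frac{(l/2)^2}{\sinh^2(\lambda l/2)},
\]
which increases strictly from $0$ to $1/\lambda^2$.

\begin{thm}\label{thm:exp}
Let $M$ be exponential with parameter $\lambda$, let $b<0$, and start from the edges $\Delta,2\Delta,\dots$, where $\Delta>0$.
\begin{enumerate}
\item[(i)] For each $x>0$, the length of the bin of $m^n$ containing $xn$ converges to the solution $\ell$ of
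\[
D(\ell)=\min\Big\{D(\Delta),\frac{|b|+x}{\lambda}\Big\}.
\]
\item[(ii)] We have $\limsup_nJ_n\le\min\{D(\Delta),|b|/\lambda\}$, which is strictly less than the decoder's cost in every equilibrium.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\kappa=\kappa_\lambda$ and $v(l)=|b|+\kappa(l)$. Differentiation gives
\begin{equation}\label{eq:leg}
lv'(l)-v(l)=\lambda D(l)-|b|.
\end{equation}
So $v$ is strictly convex. The minimum $\omega$ of $v(l)/l$ on $(0,\Delta]$ is attained at the largest $\hat\Delta\le\Delta$ with $D(\hat\Delta)\le|b|/\lambda$.

\underline{Part-I: Bin Lengths Are Nondecreasing}:
The distances from a centroid to the lower and upper ends of its bin are $a(l)=l/2-\kappa(l)$ and $\bar a(l)=l/2+\kappa(l)$. Both are nondecreasing, and $a\le\bar a$. Suppose the nonempty bins, labeled $1,2,\dots$ for the moment, have nondecreasing lengths. Then $u_{k+1}-u_k=\bar a(l_k)+a(l_{k+1})$ is nondecreasing in $k$. Before clipping, so are the new lengths $l_k'=(u_{k+1}-u_{k-1})/2$ for $k\ge2$. Also,
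\[
2l_1'=2a(l_1)+\bar a(l_1)+a(l_2)-2|b|\le\bar a(l_1)+a(l_2)+\bar a(l_2)+a(l_3)=2l_2'.
\]
Clipping only removes initial bins and shortens the first survivor. By induction, $k\mapsto m_k^n$ is convex on $\Z$, where $m_k^0=\Delta k_+$.

\underline{Part-II: Positions of the Edges}:
Let $\tilde v(l)=\omega l$ on $[0,\hat\Delta]$ and $\tilde v=v$ on $[\hat\Delta,\Delta]$. This function is convex and at most $v$. Put $H(t)=\max_{0\le l\le\Delta}\{lt-\tilde v(l)\}$. We claim that
\begin{equation}\label{eq:HJ}
nH(k/n)\le m_k^n\le nH(k/n)+\Delta\sqrt{2n}.
\end{equation}
For $0\le l\le\Delta$, induction gives $m_k^n\ge(lk-nv(l))_+$, since $T$ moves a positive term of the latter sequence down by at most $v(l)$. The maximum defining $H$ is attained at $0$ or in $[\hat\Delta,\Delta]$, so the lower bound follows.

For the upper bound, fix $\varepsilon>0$ and let
\[
\Phi_n(s)=\max_{0\le l\le\Delta}\Big\{ls-n\tilde v(l)+\frac{\Delta^2-l^2}{2\varepsilon}\Big\}+\varepsilon n .
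\]
These functions are positive and nondecreasing, and $\Phi_0(k)\ge m_k^0$. By strong concavity, the maximizer $l=\Phi_n'(s)$ is $\varepsilon$-Lipschitz in $s$. The value \eqref{eq:T} for $\Phi_n$ is therefore at most $\Phi_n(s)-v(l)+\varepsilon$. This is at most $\Phi_{n+1}(s)$, as is seen by using the same $l$ in the maximum. Hence $m_k^n\le\Phi_n(k)$, and the choice $\varepsilon=\Delta/\sqrt{2n}$ gives \eqref{eq:HJ}.

\underline{Part-III: Lengths and Costs}:
The function $H$ vanishes for $t\le\omega$. For $t>\omega$, its maximizer $\ell\in[\hat\Delta,\Delta]$ is unique and equals $H'(t)$. Either $t=v'(\ell)$, or $\ell=\Delta$ and $t\ge v'(\Delta)$. By \eqref{eq:leg},
\[
D(\ell)=\min\{D(\Delta),(|b|+H(t))/\lambda\}.
\]
Let $H(t)=x$. By \eqref{eq:HJ}, the bin containing $xn$ has a label $k=tn+o(n)$. By convexity, its length lies between $(m_k^n-m_{k-j}^n)/j$ and $(m_{k+j}^n-m_k^n)/j$. Take $j=\lceil\delta n\rceil$, let $n\to\infty$, and then let $\delta\downarrow0$. The length tends to $H'(t)$, which proves (i).

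The bins to the left of this bin are no longer than it. Those to its right contribute at most $\me^{-\lambda xn}/\lambda^2$ to $J_n$. Letting $n\to\infty$ and then $x\downarrow0$ gives the bound in (ii). If $|b|<1/\lambda$, Proposition~\ref{prop:eq} gives $J^d\ge2|b|/\lambda-b^2>|b|/\lambda$ in every equilibrium. Otherwise the only equilibrium has one bin, and $J^d=1/\lambda^2>D(\Delta)$.
\end{proof}

\section{Gaussian Distribution}

After an affine change of variable, we may assume $M\sim\mathcal N(0,1)$ and $b>0$. Here $\rho(x)=-x$, so Theorem~\ref{thm:cost} applies. We now identify the limiting waves. For $\Delta>0$, let $\omega=\frac12+b/\Delta$, so that $\gamma=b/\Delta$.

\begin{fact}\label{fact:g}
Fix $\delta>0$. As $y\to-\infty$, uniformly in $x\le y-\delta$, we have $c(x,y)=y+1/y+O(|y|^{-3})$ and $\partial_yc(x,y)\to1$.
\end{fact}
\begin{proof}
Given $x<M<y$, the variable $R=|y|(y-M)$ has density $Z^{-1}\me^{-r-r^2/(2y^2)}$ on $(0,|y|(y-x))$. This interval has length at least $\delta|y|$, so $Z$ and $\E R$ are both $1+O(y^{-2})$. Finally, $c=y-\E R/|y|$ and $\partial_yc=\E R/Z$.
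\end{proof}

\begin{prop}\label{prop:wave}
For $M\sim\mathcal N(0,1)$ and $b,\Delta>0$, there is exactly one wave $\Psi_\Delta$ of speed $\omega$ such that
\[
\Psi_\Delta(s)=\Delta s+\frac1b\log|s|+o(1)\qquad(s\to-\infty).
\]
It is strictly increasing, and $\Psi_\Delta(s)-\Psi_\Delta(s-1)\to b\Delta/(b+\Delta)$ as $s\to\infty$.
\end{prop}
\begin{proof}
Let $P(s)=\Delta s+b^{-1}\log\max\{-s,2/(b\Delta)\}$. Its slopes lie in $[\Delta/2,\Delta]$, so $T_\omega P-P$ is bounded. As $s\to-\infty$, Fact~\ref{fact:g} and Taylor's formula give
\[
T_\omega P(s)-P(s)=-\gamma P'(s)+b+\frac1{\Delta s}+O\Big(\frac{\log|s|}{s^2}\Big)=O\Big(\frac{\log|s|}{s^2}\Big).
\]
Hence $|T_\omega P-P|\le r$, where $r(s)=C\max\{1,-s\}^{-3/2}$. By Proposition~\ref{prop:dom}, $|T_\omega^{n+1}P-T_\omega^nP|\le A^nr$. By \eqref{eq:hoeff}, the series $\sum_nA^nr$ converges locally uniformly, and by dominated convergence its sum tends to zero at $-\infty$. So $T_\omega^nP$ converges to a wave $\Psi$ with the stated expansion. Uniqueness is Proposition~\ref{prop:dom}(iii).

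If $\Psi(s)=\Psi(s+h)$ with $h>0$, strict monotonicity of $c$ gives $\Psi(s-n\omega)=\Psi(s+h-n\omega)$ for all $n$. This contradicts the expansion. Finally, $0\le c(x,y)-x\le1/x$ for $x>0$. For any $s_i\to\infty$, Fact~\ref{fact:rigid} thus applies to $\Psi(s_i+\cdot)/b$ with probabilities $(\frac12,\frac12,0)$. It gives the limiting length $b/(\omega+\frac12)=b\Delta/(b+\Delta)$.
\end{proof}

This limiting length is less than $b$, while in the infinite equilibrium it is $2b$ \cite[Remark~1]{SFGLY}. The next theorem shows that the iterates follow the wave with a delay.

\begin{thm}\label{thm:gauss}
Let $M\sim\mathcal N(0,1)$, $b>0$, and $m_k^0=(k+\theta)\Delta$ for $k\in\Z$. Put
\[
\theta_n=\theta+\Big(\frac12+\frac b\Delta\Big)n-\frac1{b\Delta}\log\frac{bn}\Delta .
\]
Then, for every $R\ge1$,
\[
\max_{k:\,|k+\theta_n|\le R}\big|m_k^n-\Psi_\Delta(k+\theta_n)\big|\longrightarrow0 .
\]
The limit points of the sets of edges are exactly the distinct sets $\Psi_\Delta(\Z+t)$, $0\le t<1$.
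\end{thm}
\begin{proof}
Write $\Psi=\Psi_\Delta$. For a given $n$, let $L_n(s)=\Delta s+b^{-1}\log(\gamma n)$, $\Phi_j=T_\omega^jL_n$ and $d_j=\Phi_j-\Psi$. Then $m_k^n=\Phi_n(k+\theta_n)$, so we must show that $d_n\to0$ uniformly on $[-R,R]$. Since $c(x,y)\le y$, we have $T_\omega L_n\le L_n$, and hence $\Phi_j\le L_n$ for all $j$.

Integrating the derivative of \eqref{eq:T} along the segment from $\Psi$ to $\Phi_j$ gives
\[
d_{j+1}(s)=\sum_{i=-1}^1\alpha_{j,i}(s)\,d_j(s-\omega+i).
\]
The coefficients are nonnegative, their sum is at most one, and $\alpha_{j,1}\le\frac12$. Moreover, as $n\to\infty$,
\begin{equation}\label{eq:coef}
\alpha_{j,1}(s)\to\tfrac12,\quad\alpha_{j,-1}(s)\to0\qquad\text{uniformly in $j$ and in } s\le-\gamma n^{3/4}/2 .
\end{equation}
Indeed, in this range both $\Psi$ and $\Phi_j\le L_n$ tend uniformly to $-\infty$. At a point of the segment that gives weight at least $\varepsilon$ to $\Psi$, the two bins have length at least $\varepsilon\Delta/2$. So \eqref{eq:coef} follows from Fact~\ref{fact:g} and $\partial_xc+\partial_yc\le1$.

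Fix $|s|\le R$. Define a Markov chain by $X_0=s$ and $X_{t+1}=X_t-\omega+\xi_t$. Here $\xi_t=\pm1$ with probability $\alpha_{n-1-t,\pm1}(X_t)$, and $\xi_t=0$ otherwise. Then
\[
|d_n(s)|\le\E|d_0(X_n)| .
\]
By Azuma's inequality, outside an event of probability at most $2n\exp(-n^{1/3}/8)$, the martingale part of $X_t$ has absolute value at most $n^{2/3}$ for all $t\le n$. Each step has conditional mean at most $-\gamma$. So, off this event and for large $n$, we have $X_t\le-\gamma n^{3/4}/2$ whenever $t\ge n^{3/4}$. By \eqref{eq:coef}, these later steps have conditional mean $-\gamma+o(1)$. Therefore $X_n=-\gamma n+o(n)$, and
\[
d_0(X_n)=\frac1b\log\frac{\gamma n}{|X_n|}+o(1)=o(1).
\]
On the exceptional event, $|d_0(X_n)|=O(n)$. All the estimates are uniform in $|s|\le R$, which proves the convergence.

It remains to see that every point of $\R/\Z$ is a limit point of $\theta_n$. If $\omega$ is rational with denominator $q$, then along multiples of $q$ only the logarithmic term changes modulo one. This term diverges and has vanishing increments. If $\omega$ is irrational, then $\theta_{n+j}-\theta_n\to j\omega$ for each $j$, and the multiples of $\omega$ are dense modulo one. The limit sets are distinct because $\Psi$ is strictly increasing.
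\end{proof}

When $\omega$ is an integer, one round maps the edge set $\Psi_\Delta(\Z+t)$ onto itself. The bins are then the biased nearest-neighbor cells of their own centroids. The quantizer is nevertheless not an equilibrium, because each bin is the cell of a different bin's centroid. There are no other such quantizers.

\begin{thm}\label{thm:fixed}
Let $M\sim\mathcal N(0,1)$ and $b>0$. A quantizer $m$ has the same set of edges as $Tm$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] it is an equilibrium;
\item[(ii)] its edge set is $\Psi_\Delta(\Z+t)$, where $0\le t<1$ and $\Delta=2b/(2j-1)$ for an integer $j\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
In (ii) we have $\omega=j$, so both conditions are sufficient. Conversely, $T$ induces an increasing bijection of the edge set. Unless the edges are unbounded in both directions, this bijection is the identity, and (i) holds. Otherwise $(Tm)_k=m_{k+j}$ for a fixed integer $j$, and $j\ge1$ by Theorem~\ref{thm:dich}(ii). Put $\gamma=j-\frac12$ and $\Delta=b/\gamma$.

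From $m_{k+1}\le(Tm)_k\le(m_k+m_{k+1})/2+b$, all bin lengths are at most $2b$. Also $0\le y-c(x,y)\le1/|y|$ for $y<0$. So Fact~\ref{fact:rigid} applies to $\Phi_i(s)=m_{\lfloor s\rfloor-i}/b$ with probabilities $(0,\frac12,\frac12)$, and $l_k\to\Delta$ as $k\to-\infty$. Fact~\ref{fact:g} now gives
\[
m_{k+j}-\frac{m_k+m_{k+1}}2=b+\frac1{m_k}+O(k^{-2}).
\]
The sequence $P(k)$ from the proof of Proposition~\ref{prop:wave} satisfies the same relation with $1/(\Delta k)$ in place of $1/m_k$. Let $z_k=m_k-P(k)$, and form the weighted average $Z_k=\gamma^{-1}(z_k/2+\sum_{i=1}^{j-1}z_{k+i})$. As $k\to-\infty$, we have $z_{k+1}-z_k\to0$, so $Z_k-z_k\to0$ and $z_k=o(|k|)$. Further,
\[
\gamma(Z_{k+1}-Z_k)=z_{k+j}-\frac{z_k+z_{k+1}}2=O\Big(\frac{|z_k|+\log|k|}{k^2}\Big).
\]
Summing first gives $z_k=O(\log|k|)$. The right side is then summable, so $z_k$ has a limit, which we write as $\Delta t$. Thus $m_k-\Psi_\Delta(k+t)\to0$ as $k\to-\infty$. The functions $m_{\lfloor s\rfloor}$ and $\Psi_\Delta(\lfloor s\rfloor+t)$ are both fixed by $T_j$, and they coincide by Proposition~\ref{prop:dom}(iii).
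\end{proof}

\section{Concluding Remarks}

For log-concave sources on the real line, infinitely many bins in the tail from which the bias draws them keep Lloyd's method out of equilibrium. If that tail is lighter than every exponential and the start is uniform, the long-run error is $(\frac13+o(1))b^2$ for small bias, while equilibrium errors are at least of order $|b|$. The gain relies on myopic play: in each round the encoder responds to actions that the decoder is about to revise.

Several questions remain. The constant $36$ has not been optimized. For sources on $\R$ with an exponential left tail, such as the Laplace source, we have found the drift rate but not the cost, and for the exponential source our result on the cost is an upper bound. It would also be useful to describe the motion when the initial bins grow geometrically, as in floating-point quantization.

\begin{thebibliography}{99}
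\bibitem{CS} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, pp.~1431--1451, 1982.
\bibitem{SFGLY} S.~Sar{\i}ta\c{s}, P.~Furrer, S.~Gezici, T.~Linder, and S.~Y\"uksel, ``On the number of bins in equilibria for signaling games,'' arXiv:1901.06738, 2019.
\bibitem{KSGLY} E.~Kaz{\i}kl{\i}, S.~Sar{\i}ta\c{s}, S.~Gezici, T.~Linder, and S.~Y\"uksel, ``Signaling games for log-concave distributions: Number of bins and properties of equilibria,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2012.08265.
\bibitem{SYG} S.~Sar{\i}ta\c{s}, S.~Y\"uksel, and S.~Gezici, ``Quadratic multi-dimensional signaling games and affine equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017; arXiv:1503.04360.
\bibitem{Lloyd} S.~P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, pp.~129--137, 1982.
\bibitem{Kieffer} J.~C. Kieffer, ``Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp.~42--47, 1983.
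\bibitem{GKLOS} S.~Gordon, N.~Kartik, M.~P. Lo, W.~Olszewski, and J.~Sobel, ``Effective communication in cheap-talk games,'' working paper.
\bibitem{SF} S.~S\'emirat and F.~Forges, ``Converging better response dynamics in sender-receiver games,'' \emph{Math. Oper. Res.}, doi:10.1287/moor.2024.0535.
\bibitem{KOS} N.~Kartik, M.~Ottaviani, and F.~Squintani, ``Credulity, lies, and costly talk,'' \emph{J. Econ. Theory}, vol.~134, pp.~93--116, 2007.
\bibitem{CPT} E.~Calvano, C.~Possnig, and J.~Tolvanen, ``The algorithmic advantage: How reinforcement learning generates rich communication,'' arXiv:2602.12035, 2026.
\bibitem{Dilme} F.~Dilm\'e, ``Strategic communication with a small conflict of interest,'' \emph{Games Econ. Behav.}, vol.~134, 2022.
\bibitem{GHPS} M.~Goltsman, J.~H\"orner, G.~Pavlov, and F.~Squintani, ``Mediation, arbitration and negotiation,'' \emph{J. Econ. Theory}, vol.~144, pp.~1397--1420, 2009.
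\bibitem{Weinberger} H.~F. Weinberger, ``Long-time behavior of a class of biological models,'' \emph{SIAM J. Math. Anal.}, vol.~13, pp.~353--396, 1982.
\bibitem{CL} M.~G. Crandall and P.-L. Lions, ``Two approximations of solutions of Hamilton--Jacobi equations,'' \emph{Math. Comp.}, vol.~43, pp.~1--19, 1984.
\bibitem{Bramson} M.~Bramson, ``Convergence of solutions of the Kolmogorov equation to travelling waves,'' \emph{Mem. Amer. Math. Soc.}, vol.~44, no.~285, 1983.
\end{thebibliography}

\end{document}
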